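# Sharp Limits of the Renewal Approach for Couplings That Both Facilitate and Depress

Claude

*Autonomous unpublished manuscript*

**Abstract.** For pulse-coupled oscillators with depressing couplings, the mean release per event in the asynchronous state is fixed by one value of the Laplace transform of the inter-event distribution. We determine what replaces this fact for Tsodyks–Markram couplings that also facilitate. The least worst-case error attainable from $n$ linear statistics of the distribution, chosen in advance, is $Q^{n^2/8+O(n\ln n)}$, with an explicit $Q<1$. The exception is an integer ratio of facilitation time to depression time, for which it is $Q^{n^2/2+O(n\ln n)}$. This holds even if the distribution is known up to an arbitrarily small, fixed admixture. Over all time-dependent renewal processes, the best system of $n$ renewal equations has worst-case error $Q^{n^2/8+O(n)}$, whatever the ratio. One explicit scheme attains all three rates.

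---

The collective dynamics of pulse-coupled oscillators is hard to analyze when the couplings carry state variables of their own. Farkhooi and van Vreeswijk [1] showed that renewal theory removes this difficulty for depressing couplings. One additional renewal equation gives the release rate exactly. The asynchronous state requires only the firing rate and a single value of the Laplace transform of the inter-event density. Related formulas for depression appear in [2,3], and a rigorous stability criterion for neurons with escape noise is given in [4].

Ref. [1] ends by suggesting that the method carries over to couplings that also facilitate. A finite description exists if the synapse is a Markov chain with finitely many states, as in [5]. For the standard Tsodyks–Markram model, however, the moments do not close. Existing theories factorize them [6], discard higher cumulants for Poisson input [7], or use approximations for regularly firing neurons [8]. These works give no lower bound on the error of a reduction. The failure of one hierarchy to close does not give one either, since better variables might exist.

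In this letter, we find how far the renewal approach can be taken. We first construct a scheme with an error bound that is uniform over all event trains. We then show that no linear statistics chosen in advance describe the asynchronous state with a better worst-case exponent, and prove the corresponding result for time-dependent activity. Finally, we show that for noisy integrate-and-fire oscillators no finite affine system with continuous kernels is exact for all inputs near a constant. The scheme is a Carleman linearization [9]. The lower bounds use indistinguishable pairs of inputs, as in information-based complexity [10], and the separation of past from future familiar from realization theory [11].

We consider a large network of identical oscillators whose inter-event intervals exceed a refractory time $\Delta\ge0$. Each oscillator has a release fraction $u$ and a vesicle pool $p$. Between events,
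$$\tau_F\dot u=U-u,\qquad \tau_D\dot p=1-p .$$
An event releases the amount $y=up$ and replaces $(u,p)$ by $(u+f(1-u),(1-u)p)$. Before its first event the synapse is at rest, $(u,p)=(U,1)$. We assume $0<U,f<1$; the model of [1] is $f=0$. The convention in which facilitation precedes release amounts to replacing $U$ by $U+f(1-U)$.

For an interval $T$ we write $a=e^{-T/\tau_F}$ and $b=e^{-T/\tau_D}$, with values $a_0,b_0$ at $T=\Delta$. We set
$$V=1-U,\qquad q=1-f,\qquad \kappa=\tau_F/\tau_D,\qquad Q=qa_0=(1-f)e^{-\Delta/\tau_F}.$$
The variables $z=(u-U)/V$ and $w=1-p$ lie in $[0,1]$. An interval maps $(z,w)$ to $(az,bw)$, and an event gives
$$y=(U+Vz)(1-w),\qquad z^+=f+qz,\qquad w^+=U+Vz+V(1-z)w. \tag{1}$$
If two synapses receive the same train, their differences obey $|\delta z^+|\le q|\delta z|$ and $|\delta w^+|\le V(|\delta z|+|\delta w|)$. The remote past is thus forgotten exponentially in the number of events, uniformly over trains.

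Below, $C$ and $c$ are positive constants that may change from line to line. They and the constants in $O(\cdot)$ may depend on the model parameters and on the admixture $\gamma$ introduced later. They do not depend on $n$ or on the reduction considered.

To construct a *finite scheme*, put $s=1-z$. The states just before consecutive events are related by $s'=1-a+qas$ and $p'=1-b+bVsp$. Hence $\alpha_k=s^k$ and $\beta_k=ps^k$ satisfy
$$\alpha_k'=\sum_{j=0}^k c_{kj}\alpha_j,\qquad \beta_k'=\sum_{j=0}^k c_{kj}\big[(1-b)\alpha_j+bV\beta_{j+1}\big], \tag{2}$$
where $c_{kj}=\binom kj(qa)^j(1-a)^{k-j}\ge0$. The release is $y=\beta_0-V\beta_1$.

For $d\ge1$ we keep $\alpha_1,\dots,\alpha_d,\beta_0,\dots,\beta_d$, start them at 1, and replace $\beta_{d+1}$ by zero. This is an affine recursion in $2d+1$ variables. We denote its values by hats and put $\hat y=\hat\beta_0-V\hat\beta_1$.

The $\hat\alpha_k$ are exact. The errors $e_k=\beta_k-\hat\beta_k$, $k\le d$, vanish at the first event and obey
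$$e_k'=bV\sum_{j=0}^k c_{kj}e_{j+1},\qquad e_{d+1}=\beta_{d+1}\in[0,1].$$
Iterating backwards bounds $e_k$ by the total weight of the index paths that start at $k$ and stop on first reaching $d+1$. All weights are nonnegative. The paths of length $l$ therefore weigh at most the coefficient of $ps^{d+1}$ in the exact $\beta_k$, written in terms of the state $(s,p)$ that held $l$ events earlier.

The part of this expression containing $p$ is $p\,s_l^k\prod_{i=0}^{l-1}(Vs_i)$, times factors $b\le1$. Here $s_i$, the value $i$ events later, is affine in $s$, with constant term in $[0,1]$ and slope in $[0,Q^i]$. It follows that both $e_0$ and $Ve_1$ lie between zero and
$$\eta_d=\sum_l V^l\!\!\sum_{0\le i_0<\dots<i_d<l}\!\!Q^{i_0+\dots+i_d}.$$
Summing the geometric series in the gaps between the indices, we obtain at every event of every train
$$|y-\hat y|\le\eta_d=\frac{V^{d+1}Q^{d(d+1)/2}}{\prod_{j=0}^{d+1}(1-VQ^j)}\le CQ^{d^2/2}. \tag{3}$$
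For example, with $U=f=1/2$ and $\Delta=0$, eleven variables give an error below $2\times10^{-6}$.

The lower bounds rest on the *dependence of the release on earlier intervals*. We say that the monomials $z^k$ and $wz^k$ have level $k$. An event acts on them by the substitution $J$ of Eq. (1),
$$Jz^k=(f+qz)^k,\qquad J(wz^k)=[U+Vz+V(1-z)w](f+qz)^k. \tag{4}$$
An interval averaged over a signed measure $\rho$ acts by
$$L_\rho z^k=\langle\rho,a^k\rangle z^k,\qquad L_\rho(wz^k)=\langle\rho,ba^k\rangle wz^k .$$
For a train that starts from rest and has $m$ independent intervals, the mean of the last release is
$$Y_m(\rho_1,\dots,\rho_m)=(JL_{\rho_m}\cdots JL_{\rho_1}y)(0,0). \tag{5}$$
Here slot $j$ holds the law $\rho_j$ of the $j$th interval, counted backwards.

By Eq. (4), a monomial without $w$ never acquires $w$ and never rises in level. The monomial $wz^k$ rises by at most one level, through the term $Vq^kz^{k+1}(1-w)$. In particular, slot $j$ acts only on levels up to $j$.

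Let $\rho_\Delta$ be the unit mass at $\Delta$, and write
$$(JL_{\rho_\Delta})^{m-1}y=\sum_{k=0}^m(A_{mk}+B_{mk}w)z^k .$$
Then
$$|A_{mm}|=|B_{mm}|=\lambda_m:=V^mb_0^{m-1}Q^{m(m-1)/2},\qquad |B_{mk}|\le2^mQ^{k(k-1)/2}. \tag{6}$$
The equalities follow by raising the level at every step. For the inequality, note that the coefficient of $w$ is $-(b_0V)^{m-1}$ times a product of $m$ affine functions of $z$. These are $1-z$ at the first $m-1$ events and $u$ at the last. Their constant terms lie in $[0,1]$, and their slopes have moduli at most $1,Q,\dots,Q^{m-1}$.

We also need to separate exponentials. Let $\mathcal E_D$ be the set of distinct functions of $T$ among $a^k$ and $ba^k$, $0\le k\le D$, and let $N$ be their number. Since $b=a^\kappa$, we have $N=2D+2$ for noninteger $\kappa$, and $N=D+\kappa+1$ for integer $\kappa\le D$. We call the points $\Delta+i/N$, $1\le i\le N$, the grid. Part A of the supplementary material shows that the matrix of values of $\mathcal E_D$ on the grid has an inverse with entries bounded by $C^D$.

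Thus each member of $\mathcal E_D$ is *isolated* by a signed measure $\ell$ on the grid, which integrates it to one and the other members to zero. Its total variation satisfies $\|\ell\|\le C^D$. Conversely, every signed measure $\delta$ on the grid satisfies
$$\|\delta\|\le C^D\max_{g\in\mathcal E_D}|\langle\delta,g\rangle|. \tag{7}$$

In the *asynchronous state* the intervals are independent, with a common law $P$ on $(\Delta,\infty)$. Let $R(P)$ be the stationary mean release per event. The self-consistency condition of [1] reads $\mu_{\rm eq}=\mu_{\rm ext}+g_sR(P)/\langle P,T\rangle$. For depression alone,
$$R=U\,\frac{1-\langle P,b\rangle}{1-V\langle P,b\rangle},$$
so one statistic of $P$ suffices.

To measure what is needed with facilitation, fix any law $P_0$ on $(\Delta,\infty)$ and any $0<\gamma\le1$. Suppose we know that $P=(1-\gamma)P_0+\gamma P_1$, where $P_1$ is an arbitrary law on $(\Delta,\infty)$. Define
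$$S_n=\inf_{\varphi_1,\dots,\varphi_n,\Psi}\ \sup_P\big|R(P)-\Psi\big(\langle P,\varphi_1\rangle,\dots,\langle P,\varphi_n\rangle\big)\big| .$$
The $\varphi_i$ are any real $P_0$-integrable functions, $\Psi$ is arbitrary, and the supremum is over those $P$ for which the statistics exist. Moments, Laplace values and histogram bins are all allowed, and they may be tailored to $P_0$.

The stationary mean $R_d(P)$ of $\hat y$ depends only on $\langle P,a^k\rangle$ and $\langle P,ba^k\rangle$ with $k\le d$. These are $2d+1$ nontrivial numbers, or at most $d+\kappa$ if $\kappa$ is an integer. Equation (3) gives $S_{2d+1}\le\eta_d$, and $S_{d+\kappa}\le\eta_d$ in the integer case.

For the converse, let $n$ be large and suppose that some statistics achieve error $\varepsilon$. Take $D=\lfloor n/2\rfloor+2$ for noninteger $\kappa$ and $D=n+2$ for integer $\kappa$. For a signed measure $\delta$ on the grid, put
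$$X_k=\langle\delta,a^k\rangle,\qquad W_k=\langle\delta,ba^k\rangle .$$
We require $\langle\delta,\varphi_i\rangle=0$ for all $i$, and $W_0=W_D=0$. For noninteger $\kappa$ we also require $X_0=X_D=0$, and for integer $\kappa$ we require $X_0=\dots=X_{\kappa-1}=0$. In both cases there are fewer than $N$ conditions, so a solution with $\|\delta\|=2$ exists. Its positive and negative parts $\delta^\pm$ are probability laws with identical statistics.

A stationary average does not allow us to prescribe the order of the intervals. It gives access only to symmetrized quantities. Let $Z_m(\ell)$ be the sum of $Y_m$ over all ways of placing $\delta$ in one slot, $\ell$ in another, and $\rho_\Delta$ in the rest. Part B of the supplementary material shows that, for every signed measure $\ell$ on the grid,
$$|Z_m(\ell)|\le D^{O(D)}\varepsilon'\|\ell\|,\qquad \varepsilon'=\varepsilon+Q^{2D^2},\qquad 2\le m\le D. \tag{8}$$
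We recover the order by choosing $\ell$ so that it can contribute only in the last slots.

First let $\ell$ isolate $ba^m$. It must then occupy slot $m$, and every slot $j$ must act on $wz^j$. Placing $\delta$ in slot $j$ replaces the factor $b_0a_0^j$ by $W_j$. Since $J(wz^m)$ equals $Uf^m$ at the origin,
$$Z_m(\ell)=\pm Uf^m\lambda_m\sum_{j=1}^{m-1}\frac{W_j}{b_0a_0^j}.$$
Equation (8) bounds these partial sums. Subtracting consecutive ones gives
$$|W_j|\le D^{O(D)}Q^{-j^2/2}\varepsilon',\qquad 0\le j\le D, \tag{9}$$
where the cases $j=0,D$ hold by construction. For integer $\kappa$, this and the imposed conditions control all of $\mathcal E_D$.

For noninteger $\kappa$ we must also bound the $X_k$. Let $1\le k<D$, let $\ell$ isolate $a^k$, and take $m=k+1$. Now $\ell$ acts only on $z^k$, and it occupies slot $k$ or $k+1$. Consider first the terms in which $\delta$ acts on a monomial without $w$. Such monomials cannot rise, so only two placements survive:

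- With $\ell$ in slot $k$ and $\delta$ in slot $k+1$, the contribution is $A_{kk}f^k\langle\delta,(1+qa)^k\rangle$.
- With $\delta$ in slot $k$ and $\ell$ in slot $k+1$, it is $A_{kk}f^kq^kX_k$.

In all remaining terms, $\delta$ precedes $\ell$ and acts on some $wz^i$ with $i\le k$. Expand these terms into sequences of monomials, one for each slot up to that of $\ell$. Level $k$ must be reached by slot $k+1$, so the level in slot $j$ is $j-1$ or $j$. Hence the level never falls, and there are at most $4^{k+1}$ sequences per placement.

By Eq. (4), a coefficient of $J$ leading from level $l$ to level $l$ or $l+1$ has modulus at most $(l+1)q^{l-1}$. A slot holding $\rho_\Delta$ contributes at most $a_0^l$ at level $l$. Each sequence therefore contributes at most $D^{O(D)}Q^{k^2/2}|W_i|$, which is at most $D^{O(D)}\varepsilon'$ by Eq. (9). Dividing by $A_{kk}f^k$, we find
$$\Big|2q^kX_k+\sum_{j<k}\binom kjq^jX_j\Big|\le H,\qquad H=D^{O(D)}Q^{-D^2/2}\varepsilon' .$$
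Induction from $X_0=0$ gives $|q^kX_k|\le2^kk!\,H$.

For either kind of $\kappa$, Eq. (7) now yields
$$2\le D^{O(D)}Q^{-D^2/2}\big(\varepsilon+Q^{2D^2}\big).$$
For large $D$ this forces $\varepsilon\ge D^{-O(D)}Q^{D^2/2}$. Since $S_n$ is nonincreasing, we have proved the following.

**Theorem 1.** *Let $0<U,f<1$ and $\Delta\ge0$. For every law $P_0$ on $(\Delta,\infty)$ and every $0<\gamma\le1$, the worst-case error $S_n$ is positive for all $n$. As $n\to\infty$,*
$$S_n=\begin{cases}Q^{\,n^2/8+O(n\ln n)},&\tau_F/\tau_D\notin\mathbb N,\\[2pt] Q^{\,n^2/2+O(n\ln n)},&\tau_F/\tau_D\in\mathbb N.\end{cases}$$

We turn to *time-dependent activity*. Let $r_0(t)$ be the density of the first event and $\Pr(t|t')$ the inter-event density. Point masses are allowed, so that volleys are included. The firing rate, assumed locally integrable as a measure, satisfies $r(t)=r_0(t)+\int dt'\Pr(t|t')r(t')$.

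A closure of order $n$ adds $n$ renewal equations for a vector $h(t)\in\mathbb R^n$,
$$r(t)h(t)=r_0(t)h_0+\int dt'\,\Pr(t|t')\,r(t')\,F\big(t-t',h(t')\big), \tag{10}$$
and predicts the release rate $r\Phi(h)$. The vector $h_0$ and the functions $F,\Phi$ are arbitrary, but do not depend on $r_0$ or $\Pr$. The equation of [1] is the case $n=1$, with $F=U(1-b)+Vbh$ and $\Phi=h$.

The error of a closure is the least $\varepsilon$ such that the true release rate $r_r$ satisfies $|r_r-r\Phi(h)|\le\varepsilon r$ for all $r_0$ and $\Pr$. Let $E_n$ be its infimum over closures of order $n$. The truncated recursion (2) is affine, so its average over the oscillators firing at time $t$ obeys Eq. (10). Thus $E_{2d+1}\le\eta_d$.

For the converse we build two populations that a given closure cannot distinguish. One event from rest leaves the state $(z_1,w_1)=(f,U)$. Two events separated by $T_1$ leave
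$$z_2=f(1+qa),\qquad w_2=U+Vfa+UV(1-fa)a^\kappa,\qquad a=e^{-T_1/\tau_F}.$$
The functions $w_2/w_1$ and $(z_2/z_1)^\kappa$ are analytic in $a>0$ and have opposite signs for large $a$. We can therefore fix $T_1>\Delta$ at which they differ. Put $T_2=\tau_F\ln(z_2/z_1)>0$.

Let $D=\lfloor n/2\rfloor+1$. Take $D+1$ equally spaced values $T$ spanning a fixed closed interval in $(\Delta,\infty)$ of length less than $\min(T_1,T_2)$. For each $T$ consider two histories. One has a single event at $-T$, and the other has events at $-T-T_2-T_1$ and $-T-T_2$. All $2D+2$ histories then have an event at time zero. Their earlier event times are distinct, so any mixture of them is described by some $r_0$ and $\Pr$.

Let $(z^{(i)},w^{(i)})$ be the states just after time zero. The two histories of a pair have the same $z$, and their values of $w$ differ by at least $c$. The values of $z$ for different pairs are at least $c/D$ apart.

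For a mixture with weights $\pi_i$, Eq. (10) gives $h(0)=\sum_i\pi_ih^{(i)}$, where the $h^{(i)}$ do not depend on $\pi$. Since $2D+2>n+2$, there is a vector $\xi$ with
$$\sum_i\xi_ih^{(i)}=0,\qquad\sum_i\xi_i=\sum_i\xi_iw^{(i)}=0,\qquad\sum_i|\xi_i|=2 .$$
Its positive and negative parts define two mixtures with the same $h(0)$. The closure predicts the same releases for them along any common deterministic continuation.

Continue with an interval $T>\Delta$, followed by $m-1$ intervals that tend to $\Delta$. Put $\bar z_k=\sum_i\xi_i(z^{(i)})^k$ and $\bar w_k=\sum_i\xi_iw^{(i)}(z^{(i)})^k$. If the closure has error $\varepsilon$, then
$$\Big|\sum_{k=0}^m\big(A_{mk}\bar z_k\,a^k+B_{mk}\bar w_k\,ba^k\big)\Big|\le2\varepsilon,\qquad1\le m\le D .$$
Isolating $ba^m$ gives $\lambda_m|\bar w_m|\le C^D\varepsilon$. The coefficient of $a^m$ is $A_{mm}\bar z_m$, with the extra term $B_{m,m-\kappa}\bar w_{m-\kappa}$ if $\kappa\le m$ is an integer. That term is at most $C^D\varepsilon$, by Eq. (6), the bound just obtained and $\bar w_0=0$. Hence all $\bar z_k$ and $\bar w_k$ with $k\le D$ are bounded by $C^DQ^{-D^2/2}\varepsilon$.

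Finally, each of the $2D+2$ states is singled out by a Lagrange polynomial in $z$ of degree $D$, multiplied by an affine function of $w$. By Part A its coefficients are bounded by $C^D$. Summing it against $\xi$ gives $|\xi_i|\le C^DQ^{-D^2/2}\varepsilon$, and therefore
$$\varepsilon\ge C^{-D}Q^{D^2/2}. \tag{11}$$

**Theorem 2.** *Let $0<U,f<1$ and $\Delta\ge0$. For every ratio $\tau_F/\tau_D$, the least worst-case error of a closure (10), linear or nonlinear, is positive and satisfies*
$$E_n=Q^{\,n^2/8+O(n)} .$$

The obstruction persists for *noisy integrate-and-fire oscillators*. As in [1], let $\tau_m\,dx=(\mu(t)-x)\,dt+\sigma\,dB$, where $B$ is a Brownian motion and $\sigma>0$. The threshold is 1. The voltage starts at 0, and after each event it is held at 0 for a time $\Delta$.

We call a closure affine if $F$ and $\Phi$ are affine in $h$, with coefficients continuous on $T\ge\Delta$. This includes the closure of [1] and ours. The prediction of an affine closure is the average of the values $\hat y$ obtained by iterating $F$ along each individual train. Let $\varepsilon_*$ be the supremum of $|y-\hat y|$ over all finite trains. It bounds the error on the mixtures used above, so it obeys Eq. (11).

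Suppose such a closure were exact for all step inputs uniformly close to a constant $\mu_0$. For a continuous function $\psi$ supported in $[0,t_*]$, set $\Xi=\sum_k(y_k-\hat y_k)\psi(t_k)$, where the $t_k$ are the event times. This variable grows at most exponentially with the number of events up to $t_*$. Under the input $\mu_0$, that number exceeds $k$ with probability at most $e^{\omega t_*}\langle e^{-\omega T}\rangle^k$, for any $\omega>0$. Taking $\omega$ large shows that $\Xi$ is square integrable.

By the Cameron–Martin formula, exactness at the input $\mu_0+g$ means
$$\Big\langle\Xi\,\exp\Big(\sigma^{-1}\!\int_0^{t_*}g\,dB\Big)\Big\rangle=0 .$$
The left side is entire in the amplitude of $g$, so it vanishes for all step functions. These exponentials span a dense subspace of the square-integrable functionals of $B$ on $[0,t_*]$ [12]. Hence $\Xi=0$ almost surely. A countable dense family of $\psi$ then gives $y_k=\hat y_k$ for all $k$, almost surely. The intervals are independent with support $[\Delta,\infty)$, and both sides are continuous in them. Thus $\varepsilon_*=0$, a contradiction.

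If $\Delta>0$, strong inputs recover the quantitative bound. Fix positive target times $t_1<\dots<t_m$ with gaps exceeding $\Delta$. Set $\mu=M^2$ on the windows $[t_k-M^{-1/2},t_k]$ and $\mu=-M$ elsewhere, and let $M\to\infty$. The probability of an event outside the windows before $t_m$ tends to zero. Each window starts from a voltage above $-M-O(1)$ in probability and supplies a rise of order $M^{3/2}$. With probability tending to one it therefore contains an event, and refractoriness prevents a second.

The number of events up to $t_m$ is at most $1+t_m/\Delta$, so $y-\hat y$ is bounded independently of $M$. Integrating $|r_r-r\Phi(h)|\le\varepsilon r$ over the last window gives, in the limit, $|y_m-\hat y_m|\le\varepsilon$ for the target train. Hence $\varepsilon\ge\varepsilon_*$.

**Theorem 3.** *Let $0<U,f<1$ and $\sigma>0$. For integrate-and-fire oscillators, no affine closure of finite order is exact for all step inputs in a uniform neighborhood of any constant. If $\Delta>0$, the least worst-case error of an affine closure of order $n$, over step inputs of unrestricted amplitude, is $Q^{\,n^2/8+O(n)}$.*

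We have shown that the exact reduction of [1] does not survive the combination of facilitation and depression, but that the cost of replacing it is small. A worst-case accuracy $\varepsilon\to0$ requires
$$n=(1+o(1))\sqrt{\frac{8\ln(1/\varepsilon)}{\ln\frac1{1-f}+\Delta/\tau_F}}$$
renewal equations, and the truncation of Eq. (2) achieves it. The asynchronous state needs asymptotically as many linear statistics, or half as many when $\tau_F/\tau_D$ is an integer. Values of the Laplace transform, which the Volterra method of [1] supplies directly, are thus asymptotically optimal statistics.

Theorem 1 does not cover statistics chosen adaptively, or a distribution known to lie in a given parametric family. For weak inputs, Theorem 3 excludes exactness but gives no rate.

## Supplementary material

*A. Interpolation.* Let $\zeta_1<\dots<\zeta_N$ lie in $[0,1]$, with gaps at least $c/N$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most
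$$\frac{2^{N-1}}{\prod_{j\ne i}|\zeta_i-\zeta_j|}\le\frac{(2N/c)^{N-1}}{(i-1)!\,(N-i)!}\le C^N .$$
This also bounds the entries of the inverse Vandermonde matrix.

The members of $\mathcal E_D$ are exponentials $e^{-\omega T}$ whose rates are $O(N)$ and are separated by a gap independent of $D$. The numbers $\zeta=e^{-\omega/N}$ therefore have gaps at least $c/N$. The values on the grid are $e^{-\omega\Delta}\zeta^i$, which form a Vandermonde matrix with rows scaled by factors $e^{O(D)}$. Its inverse has entries bounded by $C^D$.

*B. Proof of Eq. (8).* We first remove the restriction to a neighborhood of $P_0$. Take $d=2D$, so that $|R-R_d|\le CQ^{2D^2}$. Averaging the truncated recursion (2) over $P$ gives an affine map $h\mapsto Kh+v$, with $K$ and $v$ linear in $P$.

The matrix $K$ is block triangular. Its $\alpha$ block is triangular with diagonal entries in $[0,q]$, and its $\beta$ block is nonnegative with row sums at most $V$. All eigenvalues thus have modulus at most $\max(q,V)<1$, and $C^{-D}\le|\det(1-K)|\le C^D$.

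Let $P^\pm$ be finitely supported laws with identical statistics, and put $P_t^\pm=(1-t)P_0+tP^\pm$. By Cramer's rule,
$$\det(1-K_t^+)\det(1-K_t^-)\,\big[R_d(P_t^+)-R_d(P_t^-)\big]$$
is a polynomial in $t$ of degree at most $2(2d+1)$. For $0\le t\le\gamma$ both laws are allowed and receive the same estimate, so the polynomial is bounded by $C^D\varepsilon'$. Interpolation at equally spaced points of $[0,\gamma]$ extends this bound to $t=1$, with a larger $C$, by Part A. Hence
$$|R(P^+)-R(P^-)|\le C^D\varepsilon'. \tag{12}$$

By linearity it suffices to prove Eq. (8) for a probability law $\ell$. For $(t_1,t_2,t_3)\in[0,1/6]^3$, let
$$\theta^\pm=t_1\rho_\Delta+t_2\ell+t_3\delta^\pm .$$
Form $P^\pm$ by moving $\rho_\Delta$ slightly above $\Delta$ and placing the missing mass at a common long interval. These laws have identical statistics. Now let the first point decrease to $\Delta$ and the long interval tend to infinity. Uniform forgetting allows both limits in Eq. (12). An infinite interval returns the synapse to rest, so
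$$R(P^\pm)\to(1-t_1-t_2-t_3)\sum_{m\ge0}Y_m(\theta^\pm,\dots,\theta^\pm).$$

The $m$th term of the sum lies in $[0,2^{-m}]$. Choose $M=O(D^2)$ with $M\ge D$ and $2^{-M}\le Q^{2D^2}$. Then the polynomial
$$G(t_1,t_2,t_3)=\sum_{m\le M}\big[Y_m(\theta^+,\dots,\theta^+)-Y_m(\theta^-,\dots,\theta^-)\big]$$
is bounded by $C^D\varepsilon'$ on the cube. Its coefficient of $t_1^{m-2}t_2t_3$ is exactly $Z_m(\ell)$.

Markov's inequality [13] states that a polynomial $g$ of degree at most $M$ on an interval of length $L$ satisfies $\sup|g'|\le(2M^2/L)\sup|g|$. Applying it $m$ times gives
$$|Z_m(\ell)|\le(12M^2)^mC^D\varepsilon'\le D^{O(D)}\varepsilon',$$
which is Eq. (8).

## References

[1] F. Farkhooi and C. van Vreeswijk, *Renewal approach to the analysis of the asynchronous state for coupled noisy oscillators*, arXiv:1501.07799 (2015).

[2] S. Romani, D. J. Amit, and G. Mongillo, J. Comput. Neurosci. **20**, 201 (2006).

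[3] A. D. Bird and M. J. E. Richardson, PLoS Comput. Biol. **14**, e1006232 (2018).

[4] Q. Cormier, E. Löcherbach, and V. Schmutz, arXiv:2607.16017 (2026).

[5] G. Mongillo, D. Hansel, and C. van Vreeswijk, Phys. Rev. Lett. **108**, 158101 (2012).

[6] M. Tsodyks, K. Pawelzik, and H. Markram, Neural Comput. **10**, 821 (1998).

[7] V. Schmutz, W. Gerstner, and T. Schwalger, J. Math. Neurosci. **10**, 5 (2020).

[8] R. Gast, T. R. Knösche, and H. Schmidt, Phys. Rev. E **104**, 044310 (2021).

[9] T. Carleman, Acta Math. **59**, 63 (1932).

[10] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity* (Academic Press, 1988).

[11] J. W. Carlyle and A. Paz, J. Comput. Syst. Sci. **5**, 26 (1971).

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Ch. V, §3.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), §5.1.
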